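# A short proof for two-step variable selection in quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Y. Fan (2015) studied the LASSO followed by the adaptive LASSO in high-dimensional quantile regression. We give a short, self-contained proof of the full first-step theorem, covering the rate of convergence, the size of the selected model and sure screening. The proof uses the fact that an extreme solution is determined by the observations it interpolates, so one union bound over a finite list replaces the empirical process theory. The second-step theorem is false as printed, and we give counterexamples to both of its conclusions. A corrected version follows in a few lines from the inequality that proves the first.

**Key words:** LASSO; adaptive LASSO; quantile regression; sample compression

## 1 Introduction

Quantile regression [1] describes how covariates act on each part of the distribution of a response. When the covariates outnumber the observations, it is usually combined with a penalty such as the LASSO [2] or the adaptive LASSO [3]. The theory is harder than for least squares because the gradient of the empirical loss is a step function.

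Belloni and Chernozhukov [4] established the rate, the model size and the screening property of $\ell_1$-penalized quantile regression, uniformly in the quantile level. For the rate they use a cone condition and the contraction principle. For the model size they need a second argument, based on entropy bounds for the gradient process. For median regression, Wang [5] obtained the rate and screening from a cone condition, an $\varepsilon$-net and a block decomposition, but did not bound the model size. A two-step estimator with different weights is analyzed in [6], subgradient arguments are developed in [7], and [8] smooths the loss.

Y. Fan [9] considered the LASSO followed by the adaptive LASSO and stated one theorem for each step. The proofs there rest on four lemmas adapted from [4], whose proofs are omitted.

In this paper we derive the properties of both steps from one inequality for the weighted LASSO. An extreme solution lies in a finite list of candidates, each determined by a few observations. We test its optimality condition against the estimation error, which gives the rate, and against a sign vector, which gives the model size. No cone condition, symmetrization, contraction, covering number or Vapnik–Chervonenkis bound is needed. We prove Theorem 1 of [9] at full strength, for every minimizer and under fewer assumptions. Theorem 2 of [9] cannot be proved as stated, because it is false, so we prove a corrected form.

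The ingredients have earlier sources. The interpolation property goes back to [1]. Conditioning on the observations that determine an estimator is the sample compression argument of [10], and [11] shows that least absolute deviation regression admits such a compression. Our exponential bound is a self-normalized inequality of the kind in [12]. Bounding the model size by summing the active optimality conditions is standard [4, 13], and so is the use of one subgradient for all solutions [14]. Lemma 1 and Lemma 3(a) below have counterparts in [4]. Our contribution is to combine these ideas so that no empirical process bound remains.

Section 2 recalls the procedure, Section 3 states the theorems, and Section 4 presents the counterexamples. All proofs are in the Appendix.

## 2 The variable selection method

Fix $0<\tau<1$ and consider the model
$$y_i=x_i^\top\beta_0+e_i,\qquad i=1,\dots,n,$$
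where $x_i\in\mathbb R^p$ and $p$ may depend on $n$. Write $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $Q_n(b)=n^{-1}\sum_i\rho_\tau(y_i-x_i^\top b)$. The procedure of [9] is as follows.

**Step 1** Let $\tilde\beta$ minimize $Q_n(b)+n^{-1}\lambda_{1,n}\sum_{j=1}^p|b_j|$, and let $\tilde S$ be its support.

**Step 2** Let $\hat\beta$ minimize $Q_n(b)+n^{-1}\lambda_{2,n}\sum_{j\in\tilde S}\tilde\beta_j^{-2}|b_j|$ over the vectors supported in $\tilde S$.

Our results hold simultaneously for all choices of these minimizers.

## 3 Asymptotic properties

Let $S=\{1,\dots,s\}$, $s\ge1$, be the support of $\beta_0$. We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero coordinates, and $v_A$ for $v$ with its coordinates outside $A$ set to zero. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put $N=n\vee p$, $L=\log N$ and
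$$\phi(k)=\sup_{\|v\|=1,\ \|v\|_0\le k}\frac1n\sum_{i=1}^n(x_i^\top v)^2,\qquad \eta(k)=\sqrt{\frac{kL\phi(k)}{n}} .$$

We restate the conditions of [9]. The parts in square brackets are not used in the proofs of Theorems 1 and 2.

**C1.** The pairs $(y_i,x_i)$ are i.i.d., $P(e_i\le0\mid x_i)=\tau$, and $x_{i1}=1$. [Also $\|x_i\|_\infty=O_p(1)$.]

**C2.** [$s\sqrt L=o(n^{3/20})$.]

**C3.** Given $x$, the error has a density $f(\cdot|x)$ with $f\le\bar f$, $|f'|\le\bar f'$ and $f(0|x)\ge\underline f>0$. [The nonconstant covariates have a joint density.]

**C4.** The eigenvalues of $\Sigma=E(xx^\top)$ lie in $[c_0,c_1]$ with $c_0>0$, and $E|x^\top v|^3\le c_4$ for all unit vectors $v$ with $\|v\|_0\le n$.

The intercept gives $\phi(k)\ge1$ for $k\ge1$, so the further requirements listed under C4 in [9] hold automatically. The tuning parameter involves
$$q=\frac{\underline f\varrho}{4}\Big(1\wedge\frac{3\underline f\gamma}{2\bar f'}\Big),\qquad \mu=K(\bar f\varphi+\sqrt\varphi).$$
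Here $K>0$ is a constant. Over the unit vectors with $\|v\|_0\le n$, the quantities $\varrho$ and $\varphi$ are the infimum and supremum of $E(x^\top v)^2$, and $\gamma$ is the infimum of $E(x^\top v)^2/E|x^\top v|^3$. By C4, $q$ and $\mu$ are bounded away from zero and infinity, and we use nothing else about them. For a sequence $t_{n1}\to\infty$, set
$$m_0=p\wedge\frac{nq^2}{L\mu^2},\qquad \lambda_{1,n}=t_{n1}\frac\mu q\sqrt{nL\phi(m_0+s)},\qquad r_n=\frac{\lambda_{1,n}\sqrt s}{qn}.$$

**C5.** For some $t_{n2}\to\infty$, we have $\min_{j\in S}|\beta_{0j}|>t_{n2}r_n$ with probability tending to one.

Limits of random quantities are understood in probability.

**Theorem 1** Suppose that C1 and C3–C5 hold and that $r_n\to0$. Then, with probability tending to one,
$$\|\tilde\beta-\beta_0\|\le Cr_n,\qquad \|\tilde\beta\|_0\le C\Big(\frac\mu q\Big)^2s,\qquad \tilde S\supset S .$$

These are the three conclusions of [9, Theorem 1].

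For the second step, write
$$\lambda_{2,n}=t_{n3}\sqrt{nsL\phi(s)}=n\,t_{n3}\,\eta(s),\qquad W=\Big(\sum_{j\in S}\beta_{0j}^{-4}\Big)^{1/2}.$$
Theorem 2 of [9] assumes C1–C5, $r_n\to0$ and
$$t_{n3}\to\infty,\qquad \frac{\lambda_{2,n}\sqrt s}{qn}\to0,\qquad \frac{\eta(s)}q\to0,\qquad \frac{\lambda_{2,n}}{\sqrt{n\log p}}\to\infty. \tag{1}$$
It asserts that $\|(\hat\beta-\beta_0)_S\|=O_p(\eta(s)/q)$ and that, with probability tending to one, $\hat\beta_j=0$ for all $j>s$. Section 4 shows that both assertions can fail. The following statement holds instead.

**Theorem 2** Under the conditions of Theorem 1, let $t_{n3}$ be any positive sequence.

(i) With probability tending to one, $\|\hat\beta-\beta_0\|\wedge1\le C(1+t_{n3}W)\,\eta(s)$.

(ii) With probability tending to one, $\hat\beta_j=0$ for all $j>s$, provided that
$$r_n^2\,\min\Big\{W+\frac1{t_{n3}},\ \frac1{t_{n3}}\sqrt{\frac n{sL}}\Big\}\to0. \tag{2}$$

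The extra term in (i) is the bias caused by the penalty. A term of the same kind appears in [6, Theorem 1].

When $t_{n3}\to\infty$, as in [9], condition (2) is automatic in two broad situations:

- It holds if $s=o(t_{n2}^4)$, and in particular if $s$ is bounded, because C5 gives $r_n^2W\le\sqrt s/t_{n2}^2$.
- It holds under C2 if $t_{n1}^2\phi(m_0+s)=O_p(n^{7/20})$, because then $r_n^2\sqrt{n/(sL)}\to0$.

Both conclusions sought in [9] are recovered by taking $t_{n3}$ of order $1/W$, provided that $r_n^2W\to0$. The support of $\hat\beta$ is then exactly $S$ with probability tending to one, by C5 and $\eta(s)\le Cr_n/t_{n1}$. For example, $t_{n3}=1$ will do when $s$ and the nonzero coefficients are fixed.

## 4 Counterexamples

Let $\tau=1/2$, $p=n^2$ and $\beta_{0j}=1$ for $j\in S$, so that $W=\sqrt s$. The errors are standard normal and independent of the covariates. Let $U_2,\dots,U_p$ be independent and uniform on $[-\sqrt3,\sqrt3]$. The first covariate is 1, covariate $s+1$ is
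$$U_{s+1}+\operatorname{sign}(U_2+\dots+U_s),$$
and every other covariate $j$ is $U_j$. The sign term is zero when $s=1$.

**Case 1** Take $s=1$, $t_{n1}=t_{n2}=\log n$, and any $t_{n3}\to\infty$ with $t_{n3}\sqrt{L/n}\to0$.

**Case 2** Take $s=\lfloor n^{1/10}\rfloor$, $t_{n1}=\sqrt{n/(sL)}/\log n$, $t_{n2}=\sqrt{\log n}$ and $t_{n3}=\log n$.

**Proposition 1** In both cases C1–C5, including the bracketed parts, hold together with $r_n\to0$ and (1). Nevertheless, with probability tending to one,
$$\|(\hat\beta-\beta_0)_S\|\ge c\,t_{n3}W\eta(s),$$
and in Case 2 also $\hat\beta_{s+1}>0$.

Thus the bound in Theorem 2(i) is attained, and (2) cannot simply be omitted. The error in the rate in [9] arises after display (18) there. The term $\lambda_{2,n}\sqrt s/(qn)$ is discarded because it tends to zero, although it is larger than the term retained.

## Appendix: Proofs

Let $F(\cdot|x)$ be the conditional distribution function of the error. The population gradient is
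$$G(b)=E\big[x\{I(y<x^\top b)-\tau\}\big]=E\big[x\{F(x^\top(b-\beta_0)\,|\,x)-\tau\}\big].$$

A *score* at $b$ is a vector $g=n^{-1}\sum_ia_ix_i$ with $a_i\in\partial\rho_\tau(y_i-x_i^\top b)$. Equivalently, $-g\in\partial Q_n(b)$. We always have $|a_i|\le1$, and $a_i=\tau-I(y_i<x_i^\top b)$ unless $y_i=x_i^\top b$.

Let $H\subset\{1,\dots,n\}$ and $T\subset\{1,\dots,p\}$ have equal size, and suppose that $(x_{ij})_{i\in H,j\in T}$ is nonsingular. The unique vector $b$ supported in $T$ with $x_i^\top b=y_i$ for all $i\in H$ is called an *exact fit* of order $|T|$. The zero vector is the exact fit of order zero.

Lemma 1 describes $G$, Lemma 2 compares scores with $G$ at exact fits, and Lemma 3 applies both to the weighted LASSO. We assume C1, C3 and C4 throughout.

**Lemma 1** Let $\delta=b-\beta_0$ and $r=\|\delta\|$. If $\|\delta\|_0\le n$, then
$$\|G(b)\|\le C(r\wedge1),\qquad \delta^\top G(b)\ge c\,r(r\wedge1).$$

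**Proof** The first bound follows from $|F(x^\top\delta|x)-\tau|\le1\wedge\bar f|x^\top\delta|$, the Cauchy–Schwarz inequality and C4.

For the second, C3 gives a constant $h>0$ such that $f(u|x)\ge\underline f/2$ for $|u|\le h$. Let $r>0$ and $Z=|x^\top\delta|/r$. Since $a\wedge h\ge a-a^2/h$ for $a\ge0$, every $t\in[0,r]$ satisfies
$$\frac{\delta^\top G(b)}r\ \ge\ \frac{\underline f}2E\big[Z\,(tZ\wedge h)\big]\ \ge\ \frac{\underline f}2\Big(c_0t-\frac{c_4t^2}h\Big).$$
Take $t=r\wedge\{c_0h/(2c_4)\}$. ∎

**Lemma 2** For $n\ge12$ there is an event $\mathcal E$, of probability at least $1-2/N$, on which the following holds for every integer $k\ge1$ with $\phi(k)\le n$. If $b$ is an exact fit of order at most $k$ and $g$ is a score at $b$, then
$$v^\top\{g+G(b)\}\le C\eta(k)\|v\| \tag{3}$$
for every $v\in\{b-\beta_0\}\cup\{0,\pm1\}^p$ with $\|v\|_0\le k$.

**Proof** Fix $k$, the sets $H$ and $T$, an integer $\kappa\in[1,n]$, and the choice of $v$, which is either $b-\beta_0$ or a particular nonzero sign vector with $\|v\|_0\le k$. For a given $k$, the number of possibilities is at most
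$$n\,(n+1)^k(p+1)^k(2p+1)^k\le N^{5k}.$$

Condition on the observations in $H$. This fixes $b$ and $v$. There is nothing to prove if the matrix is singular or $v=0$, so we may scale $v$ to have $\|v\|=1$. For $i\notin H$ we have $y_i\ne x_i^\top b$ almost surely, by C3. Hence the variables $\xi_i=a_ix_i^\top v$, $i\notin H$, do not depend on the choice of score. They are conditionally i.i.d., with mean $-v^\top G(b)$ and second moment at most $c_1$.

For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. Indeed, $u-u^2/2\le\log(1+u)$ for $u\ge0$, and $e^u\le1+u+u^2/2$ for $u\le0$. Therefore
$$E\exp(t\xi_i-t^2\xi_i^2/2)\le\exp(tE\xi_i+t^2c_1/2).$$
Take $t=\sqrt{kL/(n\kappa)}$. By independence and Markov's inequality, except with probability $N^{-6k}$,
$$\sum_{i\notin H}\{\xi_i+v^\top G(b)\}\le\frac t2\Big(\sum_{i\notin H}\xi_i^2+nc_1\Big)+\frac{6kL}t. \tag{4}$$
Let $\mathcal E$ be the event that, for all the choices above, (4) holds and no residual outside $H$ vanishes. Its complement has probability at most $\sum_{k\ge1}N^{-k}\le2/N$.

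On $\mathcal E$, choose $\kappa=\lceil\phi(k)\rceil\le2\phi(k)$. If $\|v\|_0\le k$, then $\sum_{i\notin H}\xi_i^2\le n\phi(k)$, so the right side of (4) is at most $Cn\eta(k)$. Since $|H|\le k\wedge n$, the Cauchy–Schwarz inequality bounds the omitted terms by
$$\sum_{i\in H}\big(|x_i^\top v|+|v^\top G(b)|\big)\le\sqrt{kn\phi(k)}+\sqrt{c_1kn}\le Cn\eta(k).$$
Adding the two bounds gives (3). ∎

Now let $S\subset J\subset\{1,\dots,p\}$, and let $w_j>0$ for $j\in J$. Both $J$ and $w$ may depend on the data. Let $\mathcal B$ be the set of minimizers of
$$Q_n(b)+\sum_{j\in J}w_j|b_j| \tag{5}$$
over the vectors supported in $J$. This set is nonempty, compact and convex. Let $M$ be the union of the supports of its elements, and let $m=|M|$. For nonempty $A\subset M$, put $w(A)=|A|^{-1/2}\sum_{j\in A}w_j$.

**Lemma 3** (a) For every nonempty $A\subset M$, $w(A)\le\sqrt{\phi(|A|)}$.

(b) Suppose that $\mathcal E$ occurs, $m+s\le n$ and $\phi(m+s)\le n$. Put $\Delta=\|w_S\|+\eta(m+s)$. Then, for every $b\in\mathcal B$ and every nonempty $A\subset M$,
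$$\|b-\beta_0\|\wedge1\le C\Delta,\qquad w(A)\le C\Delta .$$

**Proof** We first show that an extreme point $b$ of $\mathcal B$, with support $T$, is an exact fit of order $|T|\le m$. If it is not, the interpolated rows restricted to $T$ have rank less than $|T|$. So some $d\ne0$ supported in $T$ satisfies $x_i^\top d=0$ whenever $y_i=x_i^\top b$. For small $|t|$, the objective (5) is then affine along $b+td$, and hence constant because $b$ is a minimizer. This contradicts extremality.

Let $b$ be a point of $\mathcal B$ farthest from $\beta_0$. It is an extreme point, and it suffices to bound its error. By optimality, there are a score $g$ at $b$ and numbers $z_j\in[-1,1]$ such that
$$g_j=w_jz_j,\qquad z_jb_j=|b_j|\qquad(j\in J). \tag{6}$$
Any $b'\in\mathcal B$ has the same objective value as $b$, and $Q_n(b')-Q_n(b)\ge-g^\top(b'-b)$. Hence $\sum_{j\in J}w_j(|b'_j|-z_jb'_j)\le0$. Each term is nonnegative, so $|z_j|=1$ for all $j\in M$. Thus $z_A$ is a sign vector, and
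$$w(A)=z_A^\top g/\|z_A\| .$$
Part (a) now follows from $|a_i|\le1$ and the Cauchy–Schwarz inequality.

For (b), put $\delta=b-\beta_0$, $r=\|\delta\|$ and $k=m+s$. By (6), $\delta_jg_j\ge0$ for $j\notin S$, so $-\delta^\top g\le\|w_S\|r$. Lemma 1 and (3) with $v=\delta$ give
$$c\,r(r\wedge1)\le\delta^\top G(b)\le\{\|w_S\|+C\eta(k)\}\,r .$$
Hence $r\wedge1\le C\Delta$. Then (3) with $v=z_A$ and Lemma 1 give
$$w(A)\le\|G(b)\|+C\eta(k)\le C\Delta.\qquad∎$$

**Proof of Theorem 1** Apply Lemma 3 with $J=\{1,\dots,p\}$ and $w_j=\ell:=\lambda_{1,n}/n$. We have $m_0=o(n)$, and $r_n\to0$ gives $s\,\phi(m_0+s)=o_p(n)$. So, with probability tending to one, $\mathcal E$ occurs, $m_0+s\le n$ and $\phi(m_0+s)\le n$. We work on this event and take $n$ large.

First, $m\le m_0$. Otherwise $m_0<p$, and a set $A\subset M$ of size $\lfloor m_0\rfloor+1$ would satisfy
$$w(A)^2>\ell^2m_0=t_{n1}^2\phi(m_0+s)\ge\phi(|A|),$$
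contrary to Lemma 3(a). Therefore Lemma 3(b) applies, and
$$\Delta\le\ell\big(\sqrt s+C\sqrt{m+s}/t_{n1}\big).$$
Taking $A=M$ gives $\ell\sqrt m\le C\Delta$, which is trivial if $M$ is empty. Since $t_{n1}\to\infty$, it follows that $m\le Cs$. This proves the bound on $\|\tilde\beta\|_0$.

It also gives $\Delta\le C\ell\sqrt s\le Cr_n$. As $r_n\to0$, Lemma 3(b) yields $\|\tilde\beta-\beta_0\|\le Cr_n$ with probability tending to one. By C5 we then have $|\tilde\beta_j|\ge|\beta_{0j}|/2>0$ for all $j\in S$. ∎

**Proof of Theorem 2** Work on the event on which the conclusions of the preceding proof hold. Apply Lemma 3 with $J=\tilde S$ and $w_j=t_{n3}\eta(s)\tilde\beta_j^{-2}$. Now $m\le|\tilde S|\le m_0\wedge Cs$, so part (b) applies.

Splitting a vector into $d$ blocks of at most $s$ coordinates shows that $\phi(ds)\le d\phi(s)$. Hence $\eta(m+s)\le C\eta(s)$. Also $\|w_S\|\le4t_{n3}W\eta(s)$. Therefore $\Delta\le C(1+t_{n3}W)\eta(s)$, which proves (i).

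Suppose that some $j>s$ belongs to $M$. Then $|\tilde\beta_j|\le Cr_n$, and both parts of Lemma 3 with $A=\{j\}$ give
$$\frac{c\,t_{n3}\eta(s)}{r_n^2}\le w_j\le\min\Big\{C(1+t_{n3}W)\eta(s),\ \sqrt{\phi(s)}\Big\}.$$
Since $\sqrt{\phi(s)}/\eta(s)=\sqrt{n/(sL)}$, the expression in (2) is then at least a positive constant. Under (2), this has probability tending to zero. ∎

**Proof of Proposition 1** *The hypotheses.* Conditions C1–C3 are immediate. In Case 1, $\Sigma=I$. In Case 2, $\Sigma$ differs from $I$ only in the entries
$$\Sigma_{s+1,s+1}=2,\qquad \Sigma_{j,s+1}=\Sigma_{s+1,j}=\frac{\nu_n}{\sqrt{s-1}}\quad(2\le j\le s),$$
where $\nu_n=E|U_2+\dots+U_s|/\sqrt{s-1}\le1$. Its eigenvalues therefore lie in $[1/3,3]$. By the central limit theorem and uniform integrability, $\nu_n\to\nu=\sqrt{2/\pi}$. For a unit vector $v$, the variable $x^\top v$ differs by at most 2 from $\sum_{j\ge2}v_jU_j$, whose fourth moment is at most 3. This gives C4.

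By [15, Theorem 5.39], an $n\times k$ matrix of independent copies of $U_2$ has operator norm at most $\sqrt n+C\sqrt k+t$ with probability at least $1-2e^{-ct^2}$. Take $k=\lfloor m_0\rfloor+s$, let $t$ be a large multiple of $\sqrt{kL}=O(\sqrt n)$, and sum over the at most $p^k$ sets of columns. This shows that $1\le\phi(m_0+s)\le C$ with probability tending to one. So $r_n$ has order $(\log n)^{3/2}/\sqrt n$ in Case 1 and order $1/\log n$ in Case 2. Condition C5 and (1) follow by substitution.

*Case 1.* By Theorem 2, with probability tending to one only the intercept is selected, and $\hat\beta_1\to1$. Its weight is $w_1=\{1+o_p(1)\}t_{n3}\eta(1)$. By (6), $\hat\beta_1$ is a sample quantile of the $y_i$ at level $1/2-w_1$. The empirical distribution function has uniform error $O_p(n^{-1/2})$, so
$$\Phi(\hat\beta_1-1)=1/2-w_1+O_p(n^{-1/2}),$$
where $\Phi$ is the standard normal distribution function. Since $\sqrt n\,w_1\to\infty$, we obtain $1-\hat\beta_1=\{\sqrt{2\pi}+o_p(1)\}t_{n3}\eta(1)$.

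*Case 2.* We treat the two steps together as instances of (5). Put $D=\sqrt s\,\lambda_{1,n}/n$ in Step 1 and $D=\sqrt s\,\lambda_{2,n}/n$ in Step 2. In both steps, $D\to0$ and $\eta(Cs)=o_p(D)$. By Theorems 1 and 2, with probability tending to one every minimizer $b=\beta_0+\delta$ satisfies $\|b\|_0\le Cs$ and $\|\delta\|\le CD$. In particular, $b_j>0$ on $S$. Also $w_j=\{1+o_p(1)\}D/\sqrt s$ uniformly on $S$.

Suppose for the moment that
$$s+1\in J,\qquad w_{s+1}=o_p(D). \tag{7}$$
Let $b$ be an extreme minimizer, let $u$ equal $s^{-1/2}$ on $S$ and zero elsewhere, and put $\theta=u^\top\delta$. The optimality condition (6) gives $u^\top g=D+o_p(D)$ and $g_{s+1}=o_p(D)$.

Apply (3) to $\pm\sqrt s\,u$ and to both signs of the $(s+1)$th coordinate vector. For unit vectors $v$ in these directions, Taylor's formula, Hölder's inequality and C4 give
$$v^\top G(b)=f_0\,v^\top\Sigma\delta+O(\|\delta\|^2),\qquad f_0=(2\pi)^{-1/2}.$$
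We obtain
$$f_0(\theta+\nu b_{s+1})=-D+o_p(D),\qquad f_0(\nu\theta+2b_{s+1})=o_p(D).$$
Solving these equations gives
$$b_{s+1}=\frac{\nu+o_p(1)}{f_0(2-\nu^2)}\,D,\qquad \theta=-\frac{2+o_p(1)}{f_0(2-\nu^2)}\,D. \tag{8}$$
The remainders are uniform over the extreme minimizers, so by convexity (8) holds for all minimizers.

In Step 1, (7) holds because $w_{s+1}=D/\sqrt s$. Hence $\tilde\beta_{s+1}\ge c/\log n$ with probability tending to one. In Step 2 we then have $s+1\in\tilde S$ and $w_{s+1}\le CD(\log n)^2/\sqrt s$, so (7) holds again. Now (8) gives, with probability tending to one, $\hat\beta_{s+1}>0$ and
$$\|(\hat\beta-\beta_0)_S\|\ge|\theta|\ge cD=c\,t_{n3}W\eta(s).\qquad∎$$
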